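# Changing the Mirror: Sharp Stability Thresholds for Adaptive Aggregation in the Mirror Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** In aggregation in the mirror space (AIMS), devices average their models after applying a mirror map. The framework lets this map change from round to round, but its analysis keeps the map fixed. We ask how much freedom to change the mirror a network can tolerate. Alternating two standard power maps can already make the models diverge exponentially without any gradient step.

We determine the tolerable distortion $\epsilon=(\kappa-1)/(\kappa+1)$, where $\kappa$ bounds the condition numbers of the mirror functions. For arbitrary averaging matrices with spectral gap $\gamma$, consensus is guaranteed when $\epsilon<\sqrt{\gamma/2}$, and this threshold is attained. On a fixed symmetric network with self-weights, the guarantee improves to order $\gamma^{1/4}$. This exponent is optimal on all abelian Cayley networks with weights bounded below, and the leading constant is optimal on all even tori. On an even ring of $m$ devices, the threshold is $(1+o(1))\sqrt{\pi/(3m)}$, whereas the standard switching argument certifies only order $m^{-2}$. We also obtain tight orders for the time a mirror must be held and for the error floor that switching causes in learning.

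## I. Introduction

Gossip methods train a model by letting each device repeatedly average with its neighbors. Yang, Du, Wibisono and Baker [1] proposed taking these averages through a mirror map $h$, and adapting $h$ to how strongly the local models are drifting apart. Their framework therefore has a map $h_t$ for each round. Their analysis sets $h_t=h$.

For a fixed mirror, aggregation is linear in the coordinates $h(w)$, so consensus follows from the linear theory. Dual averaging [2] and recent work on dual mixing [3] rely on this fact. When the mirror changes, no common linearizing coordinates need exist. Convex-hull arguments [4] also fail, because a mirror average of vectors can lie outside their convex hull. Kao and Subramanian [5] allow changing maps, but only coordinatewise ones, which preserve a bounding box.

This leaves a basic question: *for which mirrors is it safe to adapt at all?* The usual answer for switched systems charges a factor $\kappa$ for each switch [6], and requires $\epsilon=O(\gamma)$. We show that the true threshold is much larger.

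Our **main contributions** are these:

- For arbitrary averaging matrices, we find the exact worst-case contraction factor of one round (Theorem 1).
- For fixed symmetric networks, we prove stability up to distortion of order $\gamma^{1/4}$ (Theorem 2). Just beyond our bound, two alternating mirrors prevent consensus on even tori (Theorem 3).
- For small $\epsilon$, holding each mirror for order $1+\epsilon^4/\gamma$ rounds suffices, and this order is necessary on rings (Corollary 2).
- Below the threshold, switching can leave a gradient of order $\epsilon^2/\sqrt\gamma$ at any learning rate, and this order is tight (Theorem 4).
- Scalar models cannot diverge, but on a ring their consensus time can be exponential in $\epsilon^2m$ (Theorem 5).

Section II states the problem, and Section III specifies the protocol. Section IV contains the results, Section V evaluates them on rings, and Section VI concludes. The longer proofs are in the Appendix.

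## II. Problem Formulation and Motivation

### A. Problem Formulation

Device $i\in\{1,\dots,m\}$ holds a model $w_i\in\mathbb R^d$ and a loss $f_i$. The common objective is $f=\frac1m\sum_i f_i$. For $w=(w_1,\dots,w_m)$, write
$$\bar w=\frac1m\sum_i w_i,\qquad w_i^\perp=w_i-\bar w,\qquad \|w\|^2=\frac1m\sum_i|w_i|^2,$$
where $|\cdot|$ is the Euclidean norm. We call $\|w^\perp\|$ the *disagreement*, and *consensus* means that it tends to zero. Matrices act on the device index, and maps of $\mathbb R^d$ act on each device separately.

### B. Motivation

The power map of [1] has two natural vector versions: the coordinatewise signed power and the radial map $|x|^{p-1}x$. Both are gradients of uniformly convex functions.

Place eight devices on a ring. Activate its two perfect matchings in turn, with weights $1/2$. We call this network a *blinking ring*. Let the pairs of the second matching initially hold $(1,0),(0,1),(-1,0),(0,-1)$, in cyclic order.

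A coordinatewise round combines $(1,0)$ and $(0,1)$ into $c(1,1)$, where $c=2^{-1/p}$. A radial round then combines $c(1,1)$ and $c(1,-1)$ into
$$2^{\frac12-\frac3{2p}}\,(1,0).$$
By symmetry, the whole configuration has been multiplied by this factor. It therefore diverges for every $p>3$. At $p=15$, the best value in the experiments of [1], it grows by $2^{40}$ in 200 rounds. Either map used alone reaches consensus.

The following heuristic explains the two exponents that we prove. Models spread around a unit circle have spacing about $\sqrt\gamma$, and averaging pulls them inward by $\gamma$ per round. A mirror can redirect an $\epsilon$ fraction of each model's movement outward.

- On a blinking ring, models move about $\sqrt\gamma$ per round. The balance is $\epsilon\sqrt\gamma\approx\gamma$.
- On a fixed ring, the mirrors must first create the movement, and they can create only $\epsilon\sqrt\gamma$. The balance is $\epsilon^2\sqrt\gamma\approx\gamma$.

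## III. The Framework with Changing Mirrors

We study the protocol of [1] with its round-dependent mirror retained.

> **Algorithm 1 (device $i$, round $t$).**
> 1. Send $h_t(w_{i,t})$ to the current neighbors.
> 2. Compute $w_{i,t+1}$ from
> $$h_t(w_{i,t+1})=\sum_jP(t)_{ij}\,h_t(w_{j,t})-\eta\nabla f_i(w_{i,t}).\tag{1}$$

All devices use the same $h_t$, which may depend on the entire past. **Except in Theorem 4, we take $\eta=0$** and study aggregation alone.

The *standard ring* has weight $1/3$ on each device and on each of its two neighbors, as the weight rule of [1] prescribes.

## IV. Analytical Results

**Table I. Notation for a fixed symmetric network**

| Symbol | Meaning |
|---|---|
| $L=I-P$ | Laplacian |
| $\gamma,\ \Lambda$ | Least and greatest eigenvalues of $L$ on mean-zero vectors |
| $\chi=\Lambda/\gamma$ | Condition number of the network |
| $\nu=2-\Lambda$ | Distance from the spectrum of $P$ to $-1$ |
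| $\epsilon_*=\sqrt{\nu/2}\,\chi^{-1/4}$ | Leading term of the threshold |
| $\epsilon_c(P)$ | Critical distortion (Definition 2) |

### A. Assumptions

**Definition 1 (Distortion).** For $0\le\epsilon<1$, an *$\epsilon$-mirror* is a gradient map $h=\nabla\phi$ on $\mathbb R^d$ such that $e=h-\mathrm{id}$ is $\epsilon$-Lipschitz.

Equivalently, $\phi$ is $(1-\epsilon)$-strongly convex and $(1+\epsilon)$-smooth. Multiplying $h$ by a constant does not affect aggregation. Hence every mirror function of condition number $\kappa$ is covered, with $\epsilon=(\kappa-1)/(\kappa+1)$.

If $R$ is orthogonal and $c>0$, then $x\mapsto cR\,h(R^{-1}x/c)$ is again an $\epsilon$-mirror. We call it the *conjugate of $h$ by $cR$*.

**Assumption 1 (Standing).** Every $h_t=\mathrm{id}+e_t$ is an $\epsilon$-mirror, and every $P(t)$ is doubly stochastic.

**Assumption 2 (Dynamic network, as in [1]).** All diagonal entries and all other nonzero entries of $P(t)$ are at least $\zeta>0$. Time is divided into windows of $B$ rounds, and the links used in each window form a strongly connected graph.

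**Assumption 3 (Fixed network).** $P(t)=P$ is symmetric, $\gamma>0$, and $\gamma\Lambda\le\nu^2$.

The last inequality holds whenever $P\succeq0$, and for the standard ring with $m\ge6$. It implies $\gamma\le\nu$, so $P$ has norm $1-\gamma$ on mean-zero vectors.

**Definition 2 (Critical distortion).** $\epsilon_c(P)$ is the supremum of the $\epsilon<1$ for which consensus holds in every dimension, from every initialization, under every sequence of $\epsilon$-mirrors.

We say that $\epsilon$ *destabilizes* $P$ if both of the following hold:

- Two alternating $\epsilon$-mirrors have an orbit of period two with nonzero disagreement.
- Some sequence of $\epsilon$-mirrors makes the disagreement grow exponentially.

### B. Stability on Dynamic Networks

**Lemma 1.** Let $\epsilon=\sin\vartheta$ with $0\le\vartheta<\pi/2$. If $h(y)=Ph(w)$, then
$$\|y-Pw\|\le\tan\vartheta\,\sqrt{\|w^\perp\|^2-\|Pw^\perp\|^2}.$$

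*Proof.* Put $z=Pw$ and $V_i=\sum_jP_{ij}|w_j-z_i|^2$. We have $y_i-z_i=\sum_jP_{ij}(e(w_j)-e(y_i))$. Jensen's inequality gives
$$|y_i-z_i|^2\le\epsilon^2\sum_jP_{ij}|w_j-y_i|^2=\epsilon^2\big(V_i+|y_i-z_i|^2\big).$$
Thus $|y_i-z_i|^2\le V_i\tan^2\vartheta$. By double stochasticity, the average of the $V_i$ is $\|w^\perp\|^2-\|Pw^\perp\|^2$. ∎

**Theorem 1 (Exact contraction factor).** Let $1-\gamma=\cos\theta$ and $\epsilon=\sin\vartheta<1$, with $0<\vartheta\le\theta\le\pi/2$.

(a) If every $P(t)$ has norm at most $1-\gamma$ on mean-zero vectors, then
$$\|w_{t+1}^\perp\|\le\frac{\cos(\theta-\vartheta)}{\cos\vartheta}\,\|w_t^\perp\|.$$
The factor is below one exactly when $\epsilon<\sqrt{\gamma/2}$.

(b) Let $m\ge4$ and $(Pw)_j=(w_j+w_{j+1})/2$ on $\mathbb Z_m$, so that $\theta=\pi/m$. For some initialization and some $\epsilon$-mirrors on $\mathbb R^2$, equality holds in every round.

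*Proof.* Normalize $\|w_t^\perp\|=1$, and write $\|P(t)w_t^\perp\|=\cos\theta'$ with $\theta\le\theta'\le\pi/2$. Lemma 1 bounds the new disagreement by
$$\cos\theta'+\tan\vartheta\sin\theta'=\frac{\cos(\theta'-\vartheta)}{\cos\vartheta}.$$
This is largest at $\theta'=\theta$. It is then below one exactly when $\vartheta<\theta/2$, and $\sin(\theta/2)=\sqrt{\gamma/2}$. Part (b) is proved in Appendix B. ∎

**Corollary 1.** Under Assumption 2, if $\epsilon\le\frac1{10m}\sqrt{\zeta/B}$, each window multiplies the disagreement by at most $1-\zeta/(8m^2)$. On the blinking ring with even $m\ge8$, every $\epsilon>\sin(\pi/m)$ permits exponential divergence.

*Proof.* See Appendix C. ∎

### C. Stability on Fixed Networks

The improvement on fixed networks comes from summing over time. For a sequence $(y_t)$, write $\|y\|_T=(\sum_{t<T}\|y_t\|^2)^{1/2}$ and $\Delta y_t=y_{t+1}-y_t$.

**Lemma 2.** Under Assumption 3, every solution of $y_{t+1}=Py_t+L^{1/2}b_t+r_t$ satisfies
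$$\|L^{1/2}y\|_T\le\frac2\nu\|b\|_T+\frac1{\sqrt\gamma}\|r\|_T+\frac{\|y_0^\perp\|}{\sqrt\nu},$$
$$\|\Delta y\|_T\le\frac{2\sqrt\Lambda}\nu\|b\|_T+\frac2\nu\|r\|_T+\frac{\|L^{1/2}y_0\|}{\sqrt\nu}.$$

*Proof.* See Appendix A. ∎

Only one of the four gains grows as $\gamma\to0$. A feedback loop through that gain must pass through the distortion twice, which produces the fourth root.

**Theorem 2 (Fourth-root stability).** Under Assumption 3, suppose that
$$q:=\epsilon\left(\frac1{\epsilon_*}+\frac2\nu\right)<1,\qquad\text{and put}\qquad K=\frac4{\nu\gamma(1-q)^4}.$$
Then $\|w_t^\perp\|^2\le(1+\chi)K\exp(-t/K)\,\|w_0^\perp\|^2$. In particular, $1/\epsilon_c(P)\le1/\epsilon_*+2/\nu$.

*Proof.* Rewrite (1) as
$$w_{t+1}=Pw_t+L^{1/2}b_t+r_t,\qquad b_t=-L^{1/2}e_t(w_t),\quad r_t=e_t(w_t)-e_t(w_{t+1}).\tag{2}$$
Since $\|L^{1/2}z\|^2=\frac1{2m}\sum_{i,j}P_{ij}|z_i-z_j|^2$, the Lipschitz bound gives
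$$\|b_t\|\le\epsilon\|L^{1/2}w_t\|,\qquad\|r_t\|\le\epsilon\|\Delta w_t\|.\tag{3}$$
Put $X=\|L^{1/2}w\|_T$, $Y=\|\Delta w\|_T$ and $c=1-2\epsilon/\nu\in(0,1]$. Lemma 2 yields
$$cX\le\frac\epsilon{\sqrt\gamma}Y+\frac{\|w_0^\perp\|}{\sqrt\nu},\qquad cY\le\frac{2\epsilon\sqrt\Lambda}\nu X+\frac{\|L^{1/2}w_0\|}{\sqrt\nu}.$$
The product of the two cross coefficients is $\epsilon^2/\epsilon_*^2$. Also $c-\epsilon/\epsilon_*=1-q$, so $c^2-\epsilon^2/\epsilon_*^2\ge(1-q)^2$. Eliminating $Y$ gives
$$X^2\le\frac{2W_0}{\nu(1-q)^4},\qquad\text{where}\quad W_t=\|w_t^\perp\|^2+\frac{\epsilon^2}\gamma\|L^{1/2}w_t\|^2.$$
As $W_t\le\frac2\gamma\|L^{1/2}w_t\|^2$ and $T$ is arbitrary, $\sum_{t\ge0}W_t\le KW_0$.

The same argument applies from any starting time. The tails $U_t=\sum_{s\ge t}W_s$ therefore satisfy $U_t\le K(U_t-U_{t+1})$. Hence $W_t\le U_t\le K\exp(-t/K)W_0$. Finally, $W_0\le(1+\chi)\|w_0^\perp\|^2$. ∎

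The stability bounds so far use only that $e_t$ is Lipschitz. They therefore also cover $h_t=(\mathrm{id}+e_t)\circ h_*$ for any bijective reference mirror $h_*$, including a power map. Disagreement is then measured in the coordinates $h_*(w)$.

### D. Verification of Sharpness

An *even torus* is a matrix $(1-\alpha)I+\alpha M$, where $0<\alpha<1$ and $M$ is simple random walk on $\mathbb Z_n^s$ with $n$ even. Even rings and hypercubes are examples.

**Theorem 3 (Sharpness).** Let Assumption 3 hold.

(a) On an even torus, every $\epsilon<1$ with $1/\epsilon\le1/\epsilon_*-2/\nu$ destabilizes $P$, in dimension $2s+1$. Consequently,
$$\left|\frac1{\epsilon_c(P)}-\frac1{\epsilon_*}\right|\le\frac2\nu.$$

(b) Suppose that $P$ is translation invariant on a finite abelian group, and that its diagonal and other nonzero entries are at least $\zeta$. Then
$$\frac\zeta3\,\gamma^{1/4}\le\epsilon_c(P)\le\frac3{\sqrt\zeta}\,\gamma^{1/4}.$$

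*Proof.* See Appendices D and E. ∎

Holding each mirror for $\tau$ rounds replaces $P$ by $P^\tau$.

**Corollary 2 (Holding time).** Under Assumption 3, for every even $\tau$ with $2\le\tau\le1/\gamma$,
$$\epsilon_c(P^\tau)\ge\tfrac15(\gamma\tau)^{1/4}.$$
On the standard ring with $m\ge8$, also $\epsilon_c(P^\tau)\le6(\gamma\tau)^{1/4}$.

*Proof.* See Appendix E. ∎

### E. Consequences for Learning and for Scalar Models

Heterogeneous gradients keep the models apart even in the stable regime. Changing mirrors can turn this spread into a steady force on the mean.

**Theorem 4 (Error floor).** Let Assumption 3 hold with $\nu\ge1/2$, and let $\epsilon\le\chi^{-1/4}/16$. Suppose that each $f_i$ is $\beta$-smooth with $|\nabla f_i|\le G$, and that $f$ is bounded below. For $0<\eta\le\gamma/(4\beta)$,
$$\Big(\frac1T\sum_{t<T}|\nabla f(\bar w_t)|^2\Big)^{1/2}\le\frac{6\eta\beta G}\gamma+23\,\epsilon^2\sqrt\chi\,G+O(T^{-1/2}),$$
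where the implied constant does not depend on $T$ or on the mirror sequence.

Conversely, fix an even torus, such an $\epsilon$, and any $\eta>0$. There are convex losses of this kind, an initialization, and two alternating $\epsilon$-mirrors for which
$$|\nabla f(\bar w_t)|=\tfrac12\epsilon^2\sqrt\chi\,G\qquad\text{for all }t.$$

*Proof.* See Appendix F. ∎

The first term is the usual heterogeneity error and vanishes with $\eta$. The second term is the cost of changing the mirror.

When $d=1$, a mirror average lies between its arguments, so divergence is impossible. The scale $m^{-1/2}$ then marks a loss of speed.

**Theorem 5 (Scalar models).** Consider the standard ring with $4\mid m$ and $m\ge400/\epsilon$. There are $\epsilon$-mirrors on $\mathbb R$ and a nonconstant initialization such that
$$\|w_t^\perp\|\ge\big(1-\exp(-\epsilon^2m/136)\big)^t\,\|w_0^\perp\|\qquad\text{for all }t.$$

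*Proof.* See Appendix G. ∎

By Theorem 2, the disagreement halves within $O(m^2\log m)$ rounds when $\epsilon\le c/\sqrt m$ for a small constant $c$. By Theorem 5, the worst-case time is superpolynomial once $\epsilon^2m/\log m\to\infty$, even for coordinatewise mirrors.

### F. Comparison to Previous Work

Passing to mirror coordinates and back gives $\|w_{t+1}^\perp\|\le\frac{1+\epsilon}{1-\epsilon}(1-\gamma)\|w_t^\perp\|$. This is the standard switching argument [6]. A condition of the same order controls changes of the local metric in [3, Lemma 2.6].

**Table II. Guarantees when the mirror changes**

| Analysis | Mirrors | Condition for consensus | Sharpness |
|---|---|---|---|
| [1], [2], [3] | One map, up to scaling | No switching considered | – |
| Kao–Subramanian [5] | Changing, coordinatewise | Uniformly bi-Lipschitz | Can take exponential time (Theorem 5) |
| Switching argument [6] | Changing, general | $\epsilon<\gamma/(2-\gamma)$ | Not sharp |
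| Theorem 1 | Changing, general | $\epsilon<\sqrt{\gamma/2}$ | Attained |
| Theorems 2 and 3 (fixed network) | Changing, general | $1/\epsilon>1/\epsilon_*+2/\nu$ | Leading constant attained |

Kao and Subramanian also bound the error of gradient descent by a quantity that vanishes with $\eta$. They assume coordinatewise maps with bounded second derivatives. The mirrors in our lower bound in Theorem 4 vary on a length scale proportional to $\eta$, so the two statements are compatible. On a single device, alternating mirrors can cause linear online regret [7]. That failure arises from gradient steps.

Our constructions are related to known effects. Huang and Kumagai [8] showed that time-dependent conductances can make a random walk ballistic. Huang [9] used such drift to slow the merging of nearly uniform Markov chains, and Theorem 5 borrows his device of two opposing drifts. Turning oscillation into drift is the principle of Brownian ratchets [10], and turning it into large-scale growth resembles the $\alpha$-effect of dynamo theory [11]. Here these effects must be produced by one convex function shared by all devices. Theorem 2 uses the small-gain method [12].

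## V. Evaluation on Rings

We report no experiments. The values below come from the proved bounds. For the standard ring with even $m\ge6$, we have $\nu=2/3$ and $\chi=1/\sin^2(\pi/m)$. Theorem 3 becomes
$$\left|\frac1{\epsilon_c}-\sqrt{\frac3{\sin(\pi/m)}}\right|\le3.$$

**Table III. Tolerated distortion on the standard ring**

| $m$ | Switching argument | Theorem 1 | Interval containing $\epsilon_c$ |
|---|---|---|---|
| $10^2$ | $6.6\cdot10^{-4}$ | $2.6\cdot10^{-2}$ | $[0.078,\ 0.148]$ |
| $10^3$ | $6.6\cdot10^{-6}$ | $2.6\cdot10^{-3}$ | $[0.029,\ 0.036]$ |
| $10^4$ | $6.6\cdot10^{-8}$ | $2.6\cdot10^{-4}$ | $[0.0099,\ 0.0106]$ |

With 1000 devices and $\epsilon=0.01$, every mirror schedule reaches consensus on the standard ring. If the same links blink, some schedule diverges.

## VI. Conclusion

Adapting the mirror is safe up to distortion $\sqrt{\gamma/2}$ for arbitrary averaging matrices, and up to order $\gamma^{1/4}$ on fixed symmetric networks with self-weights. Both limits are attained. The same second-order effect determines the holding time and the learning error floor.

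Our lower bounds concern worst-case schedules, so a particular adaptation rule may do better. Determining $\epsilon_c(P)$ for individual networks without translation symmetry remains open.

## VII. Appendix

### A. Proof of Lemma 2

By linearity, we may treat $b$, $r$ and $y_0$ separately. By orthogonality, we may work in one eigenspace of $L$, with eigenvalue $\ell$.

First let $y_0=0$ and $y_{t+1}=(1-\ell)y_t+z_t$. For $\ell>0$, Young's convolution inequality gives $\|y\|_T\le\|z\|_T/\min(\ell,2-\ell)$. For $\ell\in[\gamma,\Lambda]$,
$$\frac\ell{\min(\ell,2-\ell)}\le\frac2\nu,\qquad\frac{\sqrt\ell}{\min(\ell,2-\ell)}\le\max\Big(\frac1{\sqrt\gamma},\frac{\sqrt\Lambda}\nu\Big)=\frac1{\sqrt\gamma}.$$
Taking $z=\sqrt\ell\,b$ and $z=r$ gives the gains in the first inequality. The eigenvalue $0$ does not contribute to it.

Next, pair $\Delta y_t=-\ell y_t+z_t$ with $\Delta y_t$ and sum over $t$:
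$$\Big(1-\frac\ell2\Big)\|\Delta y\|_T^2+\frac\ell2\|y_T\|^2=\sum_{t<T}\langle z_t,\Delta y_t\rangle.$$
Thus $\|\Delta y\|_T\le\frac2\nu\|z\|_T$, also for $\ell=0$. This gives the gains in the second inequality.

The terms involving $y_0$ follow from $\sum_{t\ge0}\ell(1-\ell)^{2t}=1/(2-\ell)\le1/\nu$ for $\ell>0$. ∎

### B. Proof of Theorem 1(b)

We construct mirrors with the following result.

**Wells's theorem [13].** Prescribe numbers $\psi_p$ and vectors $e_p$ at finitely many points $p\in\mathbb R^d$. For each pair $p,q$, put
$$D=\psi_p-\psi_q-\tfrac12\langle e_p+e_q,p-q\rangle,\qquad S=\epsilon^2|p-q|^2-|e_p-e_q|^2.$$
If $4\epsilon|D|\le S$ for all pairs, then some function $\psi$ on $\mathbb R^d$ with $\epsilon$-Lipschitz gradient satisfies $\psi(p)=\psi_p$ and $\nabla\psi(p)=e_p$ at all these points.

The map $\mathrm{id}+\nabla\psi$ is then an $\epsilon$-mirror. Repeated points are allowed, since the inequality forces their data to agree.

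Identify $\mathbb R^2$ with $\mathbb C$. Set
$$u=\tan\vartheta\sin\theta,\qquad\rho=\cos\theta+u=\frac{\cos(\theta-\vartheta)}{\cos\vartheta}.$$
Since $\theta\le\pi/4$, we have $\sin\theta\le\cos(\theta-\vartheta)$, which says that $u\le\epsilon\rho$.

Let $w_j=\exp(2j\theta\mathrm i)$ and $y_j=\rho\exp((2j+1)\theta\mathrm i)$. Prescribe $\psi=0$ and $e=0$ at each $w_j$. Prescribe $\psi=-u^2/2$ and $e=-uy_j/\rho$ at $y_j$.

For two points of the same type, $D=0$, and $S\ge0$ because $u\le\epsilon\rho$. For $p=y_i$ and $q=w_j$, let $c\le\cos\theta$ be the cosine of the angle between them. Using $\epsilon^2(u^2+\sin^2\theta)=u^2$, we get
$$D=\frac u2(\cos\theta-c),\qquad S=2\epsilon^2\rho(\cos\theta-c).$$
Again $u\le\epsilon\rho$ gives the required inequality.

The resulting mirror satisfies $h(y_j)=(w_j+w_{j+1})/2=(Ph(w))_j$. One round therefore multiplies the configuration by $\rho\exp(\theta\mathrm i)$. In round $t$, use the conjugate of $h$ by the $t$-th power of this similarity. ∎

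### C. Proof of Corollary 1

Under Assumption 2, the product of the matrices in a window multiplies squared disagreement by at most $1-\zeta/(2m^2)$ [14]. Its norm on mean-zero vectors is thus at most $1-g$, where $g=\zeta/(4m^2)$. The hypothesis gives $\epsilon':=\tan\vartheta\le\frac14\sqrt{g/B}$.

Number the rounds of the window from zero. Put $a_t=\|w_t^\perp\|$, normalized so that $a_0=1$. Put $Z_t=a_t^2-\|P(t)w_t^\perp\|^2$ and $Z=\sum_{t<B}Z_t$. Lemma 1 gives
$$a_{t+1}\le\sqrt{a_t^2-Z_t}+\epsilon'\sqrt{Z_t}\le\sqrt{1+\epsilon'^2}\,a_t.$$
Hence $a_t\le2$ throughout the window. It follows that $a_{t+1}\le a_t-Z_t/4+\epsilon'\sqrt{Z_t}$, so $a_B\le1-Z/4+\epsilon'\sqrt{BZ}$.

Comparing with the linear iteration and summing the errors from Lemma 1 also gives $a_B\le1-g+\epsilon'\sqrt{BZ}$. Since $\epsilon'\sqrt{BZ}\le\frac12\max(g,Z/4)$, we conclude that $a_B\le1-g/2$.

On the blinking ring, let the two devices in each previously matched pair share a model. The $m/2$ pair models then follow the dynamics of Theorem 1(b), with $\theta=2\pi/m$. Choose $\vartheta\in(\theta/2,\theta]$ with $\sin\vartheta\le\epsilon$. ∎

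### D. Coupling Two Eigenmodes

Let $x_i\in\mathbb R^{d_1}$ and $\sigma_i\in\mathbb R^{d_2}$ be unit vectors satisfying
$$Lx=\ell_1x,\qquad L\sigma=\ell_2\sigma,\qquad|\sigma_i-\sigma_j|\le k|x_i-x_j|\quad\text{for all }i,j,\tag{4}$$
where $0<\ell_1,\ell_2<2$ and $k\ge1$. We make the mode $\sigma$ oscillate and use its movement to sustain $x$.

**Claim 1.** Let $\rho\ge1$ and $a,F,u,u'\ge0$, and put $A=(1+\rho)a$. Suppose that
$$u^2+u'^2\le\epsilon^2A^2,\qquad k(2F+\epsilon A)\le2(\epsilon-u).\tag{5}$$
Define $w_i=(x_i,a\sigma_i,0)$ and $w_i'=(\rho x_i,-\rho a\sigma_i,0)$. Then some $\epsilon$-mirror satisfies
$$h(w')-Ph(w)=\Big((\rho-1+\ell_1-u)\,x,\ \big(\ell_2F-(\rho+1-\ell_2)a\big)\sigma,\ -u'\Big).\tag{6}$$
If $u'=0$, the last coordinate can be omitted.

*Proof.* Prescribe
$$\psi(w_i)=0,\qquad e(w_i)=(0,F\sigma_i,0),$$
$$\psi(w_i')=-\tfrac u2(\rho-1)-FA,\qquad e(w_i')=(-ux_i,F\sigma_i,-u').$$
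These values give (6) by (4). It remains to check Wells's condition.

For two points of the same type, $D=0$ because the $x_i$ and $\sigma_i$ are unit vectors. Also $S\ge0$, since $|e_p-e_q|\le(u+kF)|x_i-x_j|\le\epsilon|p-q|$.

Now take $p=w_i'$ and $q=w_j$. Put $\delta=|x_i-x_j|^2$ and $\omega=|\sigma_i-\sigma_j|^2/4\le k^2\delta/4$. Then
$$\langle e_p+e_q,p-q\rangle=-u(\rho-1+\delta/2)-2FA(1-\omega),$$
so $D=u\delta/4-FA\omega$. Moreover,
$$|p-q|^2=(\rho-1)^2+\rho\delta+A^2-4\rho a^2\omega\ge\delta+A^2(1-\omega),$$
$$|e_p-e_q|^2=u^2+u'^2+4F^2\omega\le\epsilon^2A^2+4F^2\omega.$$
Combining these with (5),
$$S-4\epsilon|D|\ge\epsilon(\epsilon-u)\delta-(2F+\epsilon A)^2\omega\ge\epsilon(\epsilon-u)\delta-(\epsilon-u)^2\delta\ge0.\qquad∎$$

**Claim 2.** Under (4), a value $\epsilon\in(0,1)$ destabilizes $P$ in dimension $d_1+d_2$ if
$$\frac{k\ell_1}2\Big(\frac{2-\ell_2}{\ell_2}+\epsilon\Big)+\ell_1\epsilon<\epsilon^2.\tag{7}$$
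In particular,
$$\epsilon_c(P)^2\le3k\ell_1/\ell_2.\tag{8}$$

*Proof.* In Claim 1, choose
$$u'=0,\qquad u=\rho-1+\ell_1,\qquad A=u/\epsilon,\qquad F=(\rho+1-\ell_2)a/\ell_2.$$
The right side of (6) vanishes, and the first condition in (5) holds. At $\rho=1$, inequality (7) is the strict form of the second condition. By continuity, that condition also holds for some $\rho>1$.

One round now sends $w$ to $\rho Rw$, where $R$ negates the second block of coordinates. In round $t$, use the conjugate of $h$ by $(\rho R)^t$. Then $w_t=(\rho R)^tw$. This configuration has mean zero, because $\ell_1,\ell_2>0$. For $\rho=1$, only two mirrors occur and the orbit has period two. For $\rho>1$, it grows exponentially.

The left side of (7) is less than $k\ell_1/\ell_2+\ell_1\le3k\ell_1/\ell_2$, which proves (8). ∎

### E. Proofs of Theorem 3 and Corollary 2

*Theorem 3(a).* Here $\Lambda=2\alpha$ and $\chi=s/\sin^2(\pi/n)$. For $j\in\mathbb Z_n^s$, take
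$$x_j=s^{-1/2}\big(\exp(2\pi\mathrm ij_1/n),\dots,\exp(2\pi\mathrm ij_s/n)\big),\qquad\sigma_j=(-1)^{j_1+\dots+j_s}.$$
Distinct devices satisfy $|x_i-x_j|\ge2/\sqrt\chi$. So (4) holds with $\ell_1=\gamma$, $\ell_2=\Lambda$ and $k=\sqrt\chi$.

The hypothesis on $\epsilon$ gives $2k/\nu=\epsilon_*^{-2}>(1+2/\nu)^2\ge8/\nu$, so $k>4$. Since $k\gamma\nu/(2\Lambda)=\epsilon_*^2$, the left side of (7) is at most
$$\epsilon_*^2+k\gamma\epsilon=\epsilon_*^2\Big(1+\frac{2\Lambda\epsilon}\nu\Big)<\epsilon_*^2\Big(1+\frac{2\epsilon}\nu\Big)^2\le\epsilon^2.$$
Claim 2 applies. Hence $1/\epsilon_c\ge1/\epsilon_*-2/\nu$, an inequality that is trivial when its right side is at most one. Theorem 2 gives the other bound.

*Theorem 3(b).* We have $\nu\ge2\zeta$ and $\gamma\le\Lambda\le2$. Theorem 2 gives
$$1/\epsilon_c\le\zeta^{-1/2}(2/\gamma)^{1/4}+1/\zeta\le3/(\zeta\gamma^{1/4}).$$

For the converse, let $x_j=\exp(\mathrm i\theta_j)$ be a character with $Lx=\gamma x$, where $|\theta_j|\le\pi$. Let $\theta$ be the largest $|\theta_j|$ with $P_{0j}>0$. Then
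$$\gamma=\sum_jP_{0j}(1-\cos\theta_j)\le\theta^2/2.$$
Put $k=\lceil\pi/(2\theta)\rceil$ and $\sigma_j=x_j^k$. Since $k\theta\in[\pi/2,\pi]$, the character $\sigma$ has eigenvalue $\ell_2\ge\zeta$, and $k\le\pi/\sqrt{2\gamma}$. The map $z\mapsto z^k$ is $k$-Lipschitz on the unit circle, so (4) holds. By (8), $\epsilon_c^2\le9\sqrt\gamma/\zeta$. ∎

*Corollary 2.* On mean-zero vectors, the spectrum of $I-P^\tau$ lies in $[\gamma_\tau,1]$, where
$$\gamma_\tau=1-(1-\gamma)^\tau\in[\gamma\tau/2,\ \gamma\tau].$$
Theorem 2 applied to $P^\tau$ gives $1/\epsilon_c(P^\tau)\le\sqrt2\,\gamma_\tau^{-1/4}+2\le5(\gamma\tau)^{-1/4}$.

On the standard ring, take $x_j=\exp(2\pi\mathrm ij/m)$ and $\sigma_j=x_j^k$, with $k=\lceil m/(2\pi\sqrt\tau)\rceil$. The angle $\varphi=2\pi k/m$ lies in $[\tau^{-1/2},\pi/2]$. The eigenvalue of $P$ on $\sigma$ is $(1+2\cos\varphi)/3\in[0,1-\varphi^2/4]$.

For $P^\tau$, we therefore have $\ell_2\ge1-\exp(-1/4)\ge1/5$ and $\ell_1\le\gamma\tau$. Also $k\le2/\sqrt{\gamma\tau}$, because $\gamma\le4\pi^2/(3m^2)$. Now (8) gives $\epsilon_c(P^\tau)^2\le30\sqrt{\gamma\tau}$. ∎

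### F. Proof of Theorem 4

*Upper bound.* Below, $O(1)$ denotes bounds independent of $T$ and of the mirrors. Let $g_{i,t}=\nabla f_i(w_{i,t})$. Equation (2) gains the term $-\eta g_t$, and (3) still holds. Keep the notation $X,Y$, and put
$$G_T=G\sqrt T,\qquad\Gamma=\|\bar g\|_T\le G_T,\qquad N=\|\nabla f(\bar w)\|_T.$$

Let $y$ be the response to the gradients, so that $y_0=0$ and $y_{t+1}=Py_t-\eta g_t$. The mean of $\Delta y_t$ is $-\eta\bar g_t$. For $t\ge1$,
$$\Delta y_t=P\Delta y_{t-1}-\eta(g_t-g_{t-1}),\qquad\|g_t-g_{t-1}\|\le\beta\|\Delta w_{t-1}\|.$$
Young's inequality on the mean-zero part gives $\|\Delta y\|_T\le\eta\Gamma+\eta\beta Y/\gamma+O(1)$.

Apply the first inequality of Lemma 2 to $w$ and the second to $w-y$:
$$X\le4\epsilon X+(\epsilon Y+\eta G_T)/\sqrt\gamma+O(1),$$
$$Y\le4\epsilon\sqrt\Lambda\,X+(4\epsilon+\tfrac14)Y+\eta\Gamma+O(1).$$
As $4\epsilon\le1/4$, these imply
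$$X\le2(\epsilon Y+\eta G_T)/\sqrt\gamma+O(1),\qquad Y\le8\epsilon\sqrt\Lambda\,X+2\eta\Gamma+O(1).$$
Substituting and using $16\epsilon^2\sqrt\chi\le1/16$, we obtain
$$Y\le18\epsilon\sqrt\chi\,\eta G_T+3\eta\Gamma+O(1).\tag{9}$$
In particular, $\epsilon Y\le\eta G_T+O(1)$, so $X\le4\eta G_T/\sqrt\gamma+O(1)$. Smoothness then gives
$$E:=\|\bar g-\nabla f(\bar w)\|_T\le\beta X/\sqrt\gamma\le4\eta\beta G_T/\gamma+O(1).$$

The mean obeys $\bar w_{t+1}=\bar w_t-\eta(\nabla f(\bar w_t)+\xi_t)$, where $\xi_t=\bar g_t-\nabla f(\bar w_t)-\bar r_t/\eta$. Since $\eta\le1/\beta$,
$$f(\bar w_{t+1})\le f(\bar w_t)-\tfrac\eta2|\nabla f(\bar w_t)|^2+\tfrac\eta2|\xi_t|^2.$$
Sum over $t$, and use (9) with $\Gamma\le N+E$:
$$N\le\|\xi\|_T+O(1)\le E+18\epsilon^2\sqrt\chi\,G_T+\tfrac3{16}(N+E)+O(1).$$
Solving for $N$ and dividing by $\sqrt T$ proves the bound.

*Lower bound.* Use $x$, $\sigma$ and $k=\sqrt\chi$ from the proof of Theorem 3(a). In Claim 1, take
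$$\rho=1,\qquad u=0,\qquad A=\epsilon\Lambda/k,\qquad F=\nu a/\Lambda,\qquad u'=\epsilon A=\epsilon^2\gamma\sqrt\chi.$$
Then $k(2F+\epsilon A)=\epsilon(\nu+\epsilon\Lambda)\le2\epsilon$, so (5) holds. The right side of (6) is $(\gamma x,0,-u')$.

Dilate the points and conjugate the mirror by $\eta G/(2\gamma)$. The right side becomes $-\eta(-\frac G2x,0,\mu)$, where $\mu=\frac12\epsilon^2\sqrt\chi\,G$.

Let $H$ be a translated Huber function that is convex, $\beta$-smooth, $\mu$-Lipschitz and bounded below, with $H'(0)=\mu$. On the three blocks of coordinates, define
$$f_i(z_1,z_2,z_3)=-\tfrac G2\langle x_i,z_1\rangle+H(z_3).$$
Then $|\nabla f_i|\le G$, and (1) sends $w$ to $w'$. The conjugate by the reflection in the second block sends $w'$ back to $w$. Finally, $f=H(z_3)$ and $z_3=0$ along the orbit, so $|\nabla f(\bar w_t)|=\mu$. ∎

### G. Proof of Theorem 5

Put $n=m/4$, $j_0=\lceil48/\epsilon\rceil\le n/2$ and $b=\epsilon^2/48$. All vectors below satisfy $x_{-j}=x_j$, so we describe them on $0\le j\le2n$.

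**A slowly decaying profile.** On $\{0,\dots,n-1\}$, with the boundary value $x_n=0$, define
$$(Qx)_j=(Px)_j+b\,\mathbf 1_{j\ge j_0}(x_{j-1}-x_j).$$
This matrix is nonnegative, irreducible and substochastic, and its last row sums to less than one. It has a positive eigenvector $x$ with eigenvalue $\rho=1-\mu\in(0,1)$.

For the gaps $s_j=x_{j-1}-x_j$, the eigenvalue equation reads
$$s_1=\tfrac32\mu x_0,\qquad s_{j+1}=(1+3b\,\mathbf 1_{j\ge j_0})s_j+3\mu x_j.\tag{10}$$
The gaps are thus positive and increasing, and $s_j\ge j\mu x_j$. Also $x_0\ge s_n\ge(1+3b)^{n/2}\mu x_0$. Since $\ln(1+3b)\ge\epsilon^2/17$, we get
$$\mu\le\exp(-\epsilon^2m/136).$$

Extend $x$ by $x_{2n-j}=-x_j$. Let $\hat s_j=s_{\min(j,2n-j)}$, the distance from $x_j$ to its nearer neighbor. Let $J=\{j_0,\dots,2n-j_0\}$, and let $J^+$ be $J$ with two more indices at each end. The following facts come from (10):

- On $J^+$, consecutive values of $\hat s$ differ by a factor of at most two, and $\mu|x_j|\le\hat s_j/46$.
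- On $J$, we have $\mu|x_j|\le\epsilon\hat s_j/48$.
- The vector $u=(\rho I-P)x$ vanishes outside $J$ and satisfies $|u_j|\le b\hat s_j$ on $J$.

**The mirrors.** Put $\Phi_j=(-1)^j\epsilon\hat s_j/16$ on $J$, and $\Phi_j=0$ elsewhere. For either choice of sign, set
$$w=x\pm L\Phi,\qquad w'=\rho(x\mp L\Phi),$$
$$e(w_j)=\pm((\rho I+P)\Phi)_j,\qquad e(w_j')=e(w_j)-u_j.$$
Substitution gives $w'+e(w')=P(w+e(w))$. We check that these data are $\epsilon$-Lipschitz.

For $j\in J^+$, we have $|(L\Phi)_j|\le\epsilon\hat s_j/8$ and $|((\rho I+P)\Phi)_j|\le3\epsilon\hat s_j/16$. Hence $w_j$ and $w_j'$ both lie within $\hat s_j/4$ of $x_j$, and both prescribed values have modulus at most $\epsilon\hat s_j/4$. The pairs are therefore ordered like the $x_j$, and slopes between consecutive pairs are at most $\epsilon$ in modulus.

Within a pair, the two values agree unless $j\in J$. In that case, the alternating signs give $|(L\Phi)_j|\ge\epsilon\hat s_j/24$. Therefore
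$$|w_j-w_j'|\ge|(L\Phi)_j|-\mu|x_j|\ge\epsilon\hat s_j/48\ge|u_j|/\epsilon.$$

The two end pairs of $J^+$, and all remaining points, lie in $\{|z|\ge\rho x_{j_0-2}\}$ and have prescribed value zero. Piecewise linear interpolation thus gives an $\epsilon$-Lipschitz function $e$. In one dimension, $\mathrm{id}+e$ is automatically an $\epsilon$-mirror.

Alternate the two signs, and conjugate by $\rho^t$ in round $t$. Then $w_t=\rho^t(x+(-1)^tL\Phi)$. The vectors $x$ and $L\Phi$ have mean zero. They are orthogonal, because $x$ is odd and $L\Phi$ is even under $j\mapsto2n-j$. Hence $\|w_t^\perp\|=(1-\mu)^t\|w_0^\perp\|$. ∎
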